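# A Counting Proof that Finite Elasticity Implies Inferability

Claude

*Autonomous unpublished manuscript*

**Abstract:** Motoki and Shinohara, correcting a definition of Wright, proved that every indexed family of recursive languages with finite elasticity is inferable from positive data. Their proof enumerates finite tell-tales and then applies Angluin's characterization theorem. This paper gives a direct proof that needs neither step. At time $t$, the machine considers those of the first $t$ languages that contain the data, and chooses the first one with the fewest words of length at most $t$. Its convergence is proved from the definitions in two short paragraphs.

## 1. Preliminaries

We work in the setting of Motoki and Shinohara [9].

Fix a finite alphabet $\Sigma$. The elements of $\Sigma^*$ are *words* and its subsets are *languages*. A class $C = L_1, L_2, \ldots$ is an *indexed family of recursive languages* if one algorithm decides, given $i$ and $w$, whether $w \in L_i$. A language may have several indexes. A *positive presentation* of $L$ is an infinite sequence, possibly with repetitions, whose set of terms is $L$.

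**DEFINITION [3]** The class $C$ is *inferable from positive data* if there is an effective procedure that, on reading any positive presentation of any $L \in C$, outputs a sequence of indexes that is eventually constant and equal to an index of $L$.

This model is due to Gold [3]. Angluin characterized the inferable families by means of *finite tell-tales*. A finite tell-tale of $L$ is a finite set $T \subseteq L$ such that no $K \in C$ satisfies $T \subseteq K \subsetneq L$. We state her theorem for comparison only and do not use it.

**THEOREM 1 [1]** An indexed family of recursive languages is inferable from positive data exactly when a finite tell-tale of $L_i$ can be enumerated effectively, uniformly in $i$.

Wright [11] proposed finite elasticity as a sufficient condition for inferability. Motoki and Shinohara found that his formulation was too weak, and replaced it by the following one.

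**DEFINITION [9]** The class $C$ has *infinite elasticity* if there are words $w_0, w_1, \ldots$ and languages $K_1, K_2, \ldots \in C$ with

$$\{w_0, \ldots, w_{n-1}\} \subseteq K_n \quad\text{and}\quad w_n \notin K_n \qquad \text{for all } n \ge 1.$$

Otherwise $C$ has *finite elasticity*.

They derived inferability from Theorem 1. A later route passes through *characteristic samples* [2], that is, finite sets $T \subseteq L$ such that every language in $C$ containing $T$ contains $L$. Finite elasticity provides such samples, and their existence suffices for the inferability of an indexed family. For these results see Kobayashi [6], Kobayashi and Yokomori [7], and the survey [8].

## 2. A Counting Rule

Positive data never refute a guess that properly contains the target, so it is natural to prefer small languages. Inclusion between the languages of an indexed family is in general undecidable, but we can always count their short words. Put

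$$c_t(i) = \text{the number of words of length at most } t \text{ in } L_i.$$

Let $S_t$ be the set of words seen in the first $t$ steps of a presentation. Call $i$ a *candidate* at step $t$ if $i \le t$ and $S_t \subseteq L_i$. Our rule chooses a candidate with the smallest count.

## 3. Inferability from Finite Elasticity

**THEOREM 2 [9]** Every indexed family of recursive languages with finite elasticity is inferable from positive data.

*Proof.* Let $C = L_1, L_2, \ldots$ be such a family. The following procedure is effective, since each step needs only finitely many membership tests.

```
procedure M;
input:    a positive presentation;
output:   a sequence of indexes;
method:
  for t := 1, 2, 3, ... do
  begin
    read the next word;
    output the least candidate i minimizing c_t(i)
      (or 1, if there is no candidate)
  end;
```

Fix a positive presentation of $L \in C$, and let $z$ be the least index of $L$. We claim that for all large $t$,

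$$\text{every language in } C \text{ that contains } S_t \text{ contains } L. \tag{$*$}$$

Suppose not. Each finite subset of $L$ lies in $S_t$ for all large $t$, and hence lies in a language of $C$ that omits a word of $L$. Starting from any $w_0 \in L$, we can therefore choose, for $n = 1, 2, \ldots$, a language $K_n \in C$ containing $w_0, \ldots, w_{n-1}$ together with a word $w_n \in L - K_n$. This contradicts finite elasticity.

Now let $t \ge z$ be so large that $(*)$ holds and each of $L_1, \ldots, L_{z-1}$ differs from $L$ on some word of length at most $t$. Then $z$ is a candidate. Every candidate $i$ has $L_i \supseteq L$ by $(*)$, so $c_t(i) \ge c_t(z)$, with strict inequality if $i < z$. Hence $M$ outputs $z$ at every such step $t$. □

## 4. Discussion

Theorem 2 has the same hypotheses and conclusion as the main theorem of [9]. Languages may be finite or infinite, indexes may be repeated, and no test for inclusion or equivalence is assumed. The proof also shows that the limit is always the least index of the target. Since finite elasticity is used only to obtain $(*)$, the last paragraph alone proves that characteristic samples suffice for the inferability of an indexed family.

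Written out in full, the argument of [9] has four parts:

1. Construct an enumerator that repeatedly performs an unbounded search over languages and words.
2. Show by finite elasticity that it produces only finitely many words.
3. Show that these words form a tell-tale.
4. Prove the sufficiency half of Theorem 1, by building a second machine that simulates the enumerator on more and more indexes and proving that it converges.

Our proof of $(*)$ is the combinatorial argument of part 2, except that its choices need not be effective. The other three parts are replaced by a finite minimization and the inequality $c_t(i) \ge c_t(z)$. The machine never constructs or approximates a tell-tale or a characteristic sample.

This saving is possible because $(*)$ says more than the existence of a tell-tale: it also excludes languages incomparable with the target. Indeed, the counting rule does not infer every inferable family. Take $\Sigma = \{a\}$, $L_1 = \{a^n \mid n \ge 1\}$, and $L_i = \{a^n \mid 0 \le n \le i\}$ for $i \ge 2$. This family is inferred by guessing $1$ until the empty word appears, and afterwards the least $i \ge 2$ such that $L_i$ contains the data. But on the presentation $a, a, a^2, a^2, a^3, a^3, \ldots$ of $L_1$, each $m \ge 2$ is a candidate at step $2m$, with $c_{2m}(m) = m+1 < 2m = c_{2m}(1)$. So $M$ does not converge to $1$.

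Several of the ideas used here come from earlier work.

- Statement $(*)$ is the known existence of characteristic samples under finite elasticity [6, 7, 8], and its proof adapts the one in [9].
- Settling on the least correct index goes back to Gold's identification by enumeration [3].
- Guessing a minimal language consistent with the data appears in Angluin [1]. A preference for hypotheses of small size is the "size principle" of Bayesian concept learning [10].
- Kleinberg and Mullainathan [4] compare the consistent languages among the first $t$ on finite sets of words, for the different task of generation.
- Kleinberg and Wei [5] obtain identification without supplying tell-tales to the learner. They treat the set-theoretic form of Angluin's characterization, which does not assert that the learner is computable.

The contribution of this paper is the use of the count $c_t$ to pass from $(*)$ directly to an effective, convergent machine. I know of no earlier proof of Theorem 2 by this rule, although I have not been able to check the full texts of [6, 7, 8].

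## References

[1] Angluin, D.: Inductive inference of formal languages from positive data, Information and Control, **45**, 117–135, 1980.

[2] Angluin, D.: Inference of reversible languages, J. ACM, **29**, 741–765, 1982.

[3] Gold, E. M.: Language identification in the limit, Information and Control, **10**, 447–474, 1967.

[4] Kleinberg, J. and Mullainathan, S.: Language generation in the limit, arXiv:2404.06757, 2024.

[5] Kleinberg, J. and Wei, F.: Language generation and identification from partial enumeration: Tight density bounds and topological characterizations, arXiv:2511.05295, 2025.

[6] Kobayashi, S.: Approximate identification, finite elasticity and lattice structure of hypothesis space, Technical Report CSIM 96-04, University of Electro-Communications, 1996.

[7] Kobayashi, S. and Yokomori, T.: Learning approximately regular languages with reversible languages, Theoretical Computer Science, **174**, 251–257, 1997.

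[8] Lange, S., Zeugmann, T. and Zilles, S.: Learning indexed families of recursive languages from positive data, Technical Report TCS-TR-A-07-31, Hokkaido University, 2007.

[9] Motoki, T. and Shinohara, T.: Correct definition of finite elasticity, Technical Report RIFIS-TR-CS-28, Kyushu University, 1990.

[10] Tenenbaum, J. B. and Griffiths, T. L.: Generalization, similarity, and Bayesian inference, Behavioral and Brain Sciences, **24**, 629–640, 2001.

[11] Wright, K.: Identification of unions of languages drawn from an identifiable class, Proc. 2nd Workshop on Computational Learning Theory, 328–333, 1989.
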